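\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Improved Upper Bounds on the Minimum Distance of LDPC Codes over GF(q)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frolov \cite{F} bounds the rate of generalized and irregular LDPC codes over $GF(q)$ with a full-rank parity-check matrix by the Bassalygo--Elias bound minus a correction. For a fixed relative sphere radius $0<\omega<1-1/q$ and growing check degree $w$ the correction has order $\lambda^{2w}$, where $\lambda=1-q\omega/(q-1)$. Under the same assumptions we obtain a correction of order $\lambda^{w}$. At every relative distance in $(0,1-1/q)$ we also subtract an explicit positive term from any Delsarte bound whose test function changes sign at most once. A third bound is strictly stronger than that of \cite{F} for every $0<\omega<1-1/q$ and every check degree, provided that the variable degrees are bounded and the constituent code has no identically zero coordinate.
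\end{abstract}

\section{Introduction}
We study how large the rate of an LDPC code \cite{G,T} over $\F_q$ can be when its relative minimum distance is $\delta$.

Bounds based on the entropy of the syndrome were found for binary codes in \cite{BKLM,BHL}. They were carried over to generalized and irregular codes over $\F_q$ in \cite{F}. The bounds of \cite{BHL,F} take as input any bound for codes of constant relative weight $\omega$, and subtract a correction from the resulting Bassalygo--Elias bound. The correction vanishes at $\omega=1-1/q$, which corresponds to the first linear programming (LP) bound \cite{MRRW}. For binary LDPC codes the first LP bound was improved in \cite{IS,SY} by estimating balls in the coset graph, and in \cite{AG} for checks of weight three. The LP bounds for arbitrary binary codes have recently been improved as well \cite{OAI,AG,HC}. For this reason we, too, treat the bound for arbitrary codes as an input.

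We obtain three bounds for codes with a full-rank parity-check matrix. Below $w$ is the check degree of an ordinary LDPC code, $\lambda(u)=1-qu/(q-1)$, and $0<\omega,\delta<1-1/q$. Orders of magnitude refer to $w\to\infty$ with $q,\omega,\delta$ fixed.
\begin{itemize}
\item Theorem~\ref{th:sphere} uses the same data as the main theorem of \cite{F}. It raises the order of the correction from $\lambda(\omega)^{2w}$ to $\lambda(\omega)^{w}$.
\item Theorem~\ref{th:lp} gives a correction of order $\lambda(\delta)^w$ to every Delsarte bound whose test function changes sign at most once. This covers the first LP bound for all $q$, the second binary LP bound and the whole-cube bound of \cite{OAI}.
\item Theorem~\ref{th:disj} is meant for short constituent codes, where Theorem~\ref{th:sphere} can be weaker than \cite{F}. It adds a positive term to the correction of \cite{F} whenever the variable degrees are bounded and the constituent code has no identically zero coordinate.
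\end{itemize}
We then extend the first two bounds to irregular codes. If only the maximal row weight is prescribed, the rank assumption can be dropped.

Several ideas come from earlier work. Sphere packing inside the code defined by disjoint local checks was applied to locally repairable codes in \cite{WZL}. Our Theorem~\ref{th:sphere} allows the checks to overlap arbitrarily. Constraints that come from low-weight checks appear in finite-length linear programs for quantum codes \cite{Q1,Q2}. Our estimates of Krawtchouk polynomials follow the ratio method of \cite{MRRW,KL}.

\section{Generalized LDPC codes}
Fix a linear constituent code $\C_0$ over $\F_q$ of length $n_0$ and redundancy $m_0$, $1\le m_0<n_0$, with weight enumerator $G(s)$. Put $Q=q^{m_0}$. The Tanner graph has $N$ variable nodes and $M$ check nodes, and each check node has $n_0$ distinct neighbours. The generalized LDPC code $\C$ consists of the words whose restriction to every check lies in $\C_0$.

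We consider sequences of such codes with $N\to\infty$, rate tending to $R$ and minimum distance at least $d=\lceil\delta N\rceil$, where
\[
0<\delta<\theta=1-1/q .
\]
By the Singleton bound $1-R\ge\delta$. In this section the parity-check matrix has full rank, so $Mm_0/N\to1-R$. The proof in \cite{F} uses this relation too.

We write $|z|$ for the Hamming weight, $H_q$ for entropy to the base $q$, $h_Q$ for the $Q$-ary entropy function and $\chi$ for a nontrivial additive character of $\F_q$. Let $\lambda(u)=1-u/\theta$ and
\[
D_q(\omega\|u)=\omega\log_q\frac{\omega}{u}+(1-\omega)\log_q\frac{1-\omega}{1-u}.
\]
By \emph{$u$-noise} we mean a vector of independent symbols, each equal to zero with probability $1-u$ and uniform on $\F_q^*$ otherwise. It satisfies a given check with probability
\[
p_0(u)=(1-u)^{n_0}G\left(\frac{u}{(1-u)(q-1)}\right).
\]
By the MacWilliams identity,
\begin{equation}\label{mw}
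Q\,p_0(u)=\sum_{v\in\C_0^\perp}\lambda(u)^{|v|}.
\end{equation}

Let $R_{CW}=R_{CW}(q,\omega,\delta)$ be any number such that codes of constant weight $\omega N+o(N)$ and distance $d$ have at most $q^{NR_{CW}+o(N)}$ words. The Bassalygo--Elias bound is
\[
R_{BE}(\omega)=1-h_q(\omega)+R_{CW}(q,\omega,\delta).
\]
For a given $\omega$, Theorem~1 of \cite{F} can be written as
\begin{equation}\label{old}
R\le R_{BE}(\omega)-\Gamma_F(\omega),
\end{equation}
where $\Gamma_F(\omega)=(1-R)\bigl(1-h_Q(1-p_0(\omega))\bigr)$.

For $0<\omega<\theta$ and $0<\sigma\le1$ our correction is
\begin{equation}\label{gamma}
\Gamma(\omega,\sigma)=\min_{\omega\le u\le\theta}\bigl[D_q(\omega\|u)+\sigma\Delta(u)\bigr],
\end{equation}
where $\Delta(u)=\log_Q(Q\,p_0(u))$. By (\ref{mw}) we have $0<\Delta(u)\le1$ for $u<\theta$ and $\Delta(\theta)=0$. So $\Gamma$ is positive, and it is continuous and nondecreasing in $\sigma$. We also need
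\begin{align*}
\omega^\perp&=\bigl(\sqrt{\theta(1-\omega)}-\sqrt{(1-\theta)\omega}\bigr)^2,\\
\kappa(\omega)&=\tfrac12\bigl(h_q(\omega)+h_q(\omega^\perp)-1\bigr).
\end{align*}
If $\theta=\sin^2\varphi$ and $\omega=\sin^2\psi$ with $0<\psi<\varphi<\pi/2$, then $\omega^\perp=\sin^2(\varphi-\psi)$. Hence $\omega\mapsto\omega^\perp$ is a decreasing involution of $(0,\theta)$.

Two auxiliary functions are used in the proofs. For fixed $\omega$ let
\[
\eta(u)=\frac{(\theta-u)(u-\omega)}{u(1-u)}
=1-\frac{\theta\omega}{u}-\frac{(1-\theta)(1-\omega)}{1-u}.
\]
This function is strictly concave and vanishes at $\omega$ and $\theta$. Its maximum is $\omega^\perp$, and the maximum point $u_*$ satisfies
\begin{gather*}
u_*^2=\frac{\theta\omega}{1-\omega^\perp},\qquad
(1-u_*)^2=\frac{(1-\theta)(1-\omega)}{1-\omega^\perp},\\
\lambda(u_*)^2=\frac{\omega^\perp}{(q-1)(1-\omega^\perp)}.
\end{gather*}
Differentiation gives
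\begin{equation}\label{der}
\frac{d}{du}D_q(\omega\|u)=-\eta(u)\frac{d}{du}\log_q\lambda(u).
\end{equation}
Define $\Phi_\omega$ on $[0,\omega^\perp]$ by
\[
\Phi_\omega(\eta(u))=-D_q(\omega\|u)-\eta(u)\log_q\lambda(u),\quad \omega\le u\le u_*.
\]
Then $\Phi_\omega(0)=0$, and $\Phi_\omega'(\eta(u))=-\log_q\lambda(u)$ by (\ref{der}). So $\Phi_\omega$ is strictly increasing and convex. Substituting the three formulas for $u_*$ we get
\begin{equation}\label{kappa}
\Phi_\omega(\omega^\perp)=\kappa(\omega).
\end{equation}
In particular $\kappa(\omega)>0$.

Let $V_x=\binom Nx(q-1)^x$, let $K_x$ be the Krawtchouk polynomial of degree $x$, and put $k(x,y)=K_x(y)/V_x$. This is the mean of $\chi(v\cdot z)$ over $|z|=x$ for a fixed $v$ of weight $y$. We use the standard relations $k(x,y)=k(y,x)$,
\begin{equation}\label{pars}
\sum_y V_xV_y\,k(x,y)^2=q^N,
\end{equation}
and
\begin{multline}\label{rec}
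\bigl((q-1)(N-i)+i-qy\bigr)K_i(y)\\
=(i+1)K_{i+1}(y)+(q-1)(N-i+1)K_{i-1}(y).
\end{multline}

\begin{lemma}\label{lem:kr}
Let $x/N\to\omega\in(0,\theta)$.

(a) For $0\le y\le(x/N)^\perp N$ the sequence $k(x,y)$ decreases in $y$, and $k(x,y)\ge q^{-N\Phi_{x/N}(y/N)}$.

(b) Uniformly in $y>(x/N)^\perp N$,
\[
(-1)^xk(x,y)\ge-q^{-N\kappa(\omega)+o(N)}.
\]
\end{lemma}
\begin{IEEEproof}
(a) Here we may take $\omega=x/N$. Put $r_y=k(x,y+1)/k(x,y)$. By symmetry and (\ref{rec}), $r_0=\lambda(\omega)$ and
\[
(q-1)(N-y)r_y=(q-1)N\lambda(\omega)-(q-2)y-y/r_{y-1}.
\]
Define $u_y\in[\omega,u_*]$ by $\eta(u_y)=y/N$. Direct substitution shows that the same equation holds with both $r_y$ and $r_{y-1}$ replaced by $\lambda(u_y)$.

We claim that $\lambda(u_y)\le r_y\le\lambda(\omega)$. Suppose this is true for $y-1$. The right side of the equation increases with $r_{y-1}$, and $r_{y-1}\ge\lambda(u_{y-1})\ge\lambda(u_y)$. This gives the lower bound. As $r_{y-1}\le1$, the right side is at most $(q-1)(N\lambda(\omega)-y)$. This gives the upper bound. Thus $k(x,y)$ decreases, and by convexity
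\[
-\log_qk(x,y)\le\sum_{j<y}\Phi_\omega'(j/N)\le N\Phi_\omega(y/N).
\]

(b) By (\ref{rec}), the zeros of $K_x$ are the eigenvalues of a symmetric tridiagonal matrix indexed by $0\le i<x$. Its diagonal entries are $\theta(N-i)+(1-\theta)i$ and its off-diagonal entries are $\sqrt{\theta(1-\theta)(i+1)(N-i)}$. For $i/N=\sin^2\xi$ the $i$-th row sum is at most $N\sin^2(\varphi+\xi)+O(\sqrt N)$. So all zeros are at most $\omega^+N+o(N)$, where
\[
\omega^+=\sin^2(\varphi+a_0),\qquad a_0=\min\{\psi,\pi/2-\varphi\}.
\]
To the right of its zeros $K_x$ has sign $(-1)^x$. For the remaining $y$ the claim follows from (\ref{pars}) and the concavity of $h_q$, once we know that $h_q(\omega^+)\ge h_q(\omega^\perp)$.

To see this, take $0<a<a_0$. The derivative in $a$ of $h_q(\sin^2(\varphi+a))-h_q(\sin^2(\varphi-a))$ equals
\[
\frac4{\ln q}\int_0^a\left[\frac{\sin(2\varphi-2a)}{\sin(2\varphi-2b)}-\frac{\sin(2\varphi+2a)}{\sin(2\varphi+2b)}\right]db .
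\]
Over the positive common denominator, the numerator of the integrand is $-\sin4\varphi\,\sin(2a-2b)$. It is nonnegative because $\pi/4\le\varphi<\pi/2$. Hence $h_q(\omega^+)\ge h_q(\sin^2(\varphi-a_0))\ge h_q(\omega^\perp)$.
\end{IEEEproof}

Each check contributes a copy of $\C_0^\perp$ to $\C^\perp$. By the rank assumption the sum of these copies is direct.

\begin{lemma}\label{lem:dual}
Let $\D$ be the sum of the copies of $\C_0^\perp$ at any $T$ checks, where $Tm_0/N\to\sigma>0$. Let $W_y$ be the number of words of weight $y$ in $\D$. Let $x/N\to\omega\in(0,\theta)$ and $0<\varepsilon<1$. Then there is $c>0$ such that, for all large $N$, some $y\in[cN,(\omega^\perp-c)N]$ satisfies
\[
W_y\,k(x,y)\ge q^{N(\Gamma(\omega,\sigma)-\varepsilon)}.
\]
\end{lemma}
\begin{IEEEproof}
For $u\in[\omega,\theta)$ let $Y$ be a random word of $\C_0^\perp$ with $\Pr(Y=v)$ proportional to $\lambda(u)^{|v|}$. Put $\mu(u)=(\sigma/m_0)\E|Y|$. This function is continuous and positive, and it tends to $0$ as $u\to\theta$. So we can fix $u\in(\omega,\theta)$ with
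\[
\zeta:=\mu(u)=\eta(\min\{u,u_*\}).
\]
By (\ref{mw}),
\[
J:=(\sigma/m_0)H_q(Y)=\sigma\Delta(u)-\zeta\log_q\lambda(u),
\]
and $0<J\le1$. We also have
\[
\Phi_\omega(\zeta)\le-D_q(\omega\|u)-\zeta\log_q\lambda(u).
\]
For $u\le u_*$ this is an equality. For $u\ge u_*$ we have $\zeta=\omega^\perp$, and with this value of $\zeta$ the right side is nondecreasing in $u$ by (\ref{der}). It follows that $J-\Phi_\omega(\zeta)\ge\Gamma(\omega,\sigma)$.

Place independent copies of $Y$ at $\lfloor(1-\varepsilon/2)T\rfloor$ of the checks. Apply the law of large numbers to their weights and to the logarithms of their probabilities. It shows that at least $q^{(1-\varepsilon/2)JN-o(N)}$ tuples have total weight at most $(1-\varepsilon/4)\zeta N$. The sums of these tuples are distinct words of $\D$, and overlaps between checks can only reduce their weights.

If $c$ is small, fewer than half of these words have weight below $cN$, since a ball of that radius is too small. Thus $W_y\ge q^{(J-\varepsilon/2)N-o(N)}$ for some $y\in[cN,(1-\varepsilon/4)\zeta N]$. Lemma~\ref{lem:kr}(a) and continuity give $k(x,y)\ge q^{-N\Phi_\omega(\zeta)-o(N)}$. It remains to multiply the two estimates.
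\end{IEEEproof}

Our first bound comes from applying the Bassalygo--Elias argument inside the code defined by a part of the checks.

\begin{theorem}\label{th:sphere}
For generalized LDPC codes with constituent code $\C_0$, a full-rank parity-check matrix, asymptotic rate $R$ and minimum distance at least $\delta N$, and for every $0<\omega<\theta$,
\[
R\le R_{BE}(\omega)-\Gamma\bigl(\omega,\min\{1-R,\kappa(\omega)\}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
Fix $0<\sigma<\min\{1-R,\kappa(\omega)\}$ and $0<\varepsilon<\Gamma(\omega,\sigma)$. Take any $\lfloor\sigma N/m_0\rfloor$ checks, form $\D$ as in Lemma~\ref{lem:dual}, and put $\Lc=\D^\perp\supseteq\C$. Choose an even $x=\omega N+O(1)$. The number of words of weight $x$ in $\Lc$ is
\[
A_x=\frac{V_x}{|\D|}\sum_yW_y\,k(x,y).
\]
By Lemma~\ref{lem:kr}, the negative terms of the sum have total absolute value at most $|\D|q^{-N\kappa(\omega)+o(N)}=o(1)$. By Lemma~\ref{lem:dual}, for large $N$,
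\[
A_x\ge\frac{V_x}{2|\D|}\,q^{N(\Gamma(\omega,\sigma)-\varepsilon)}.
\]
The code $\Lc$ is a union of $q^N/(|\D||\C|)$ cosets of $\C$. One of them therefore contains at least
\begin{equation}\label{coset}
q^{N(h_q(\omega)-1+R+\Gamma(\omega,\sigma)-\varepsilon)-o(N)}
\end{equation}
words of weight $x$. These words form a constant weight code with distance at least $d$, so there are at most $q^{NR_{CW}+o(N)}$ of them. Now let $\varepsilon\to0$ and $\sigma\to\min\{1-R,\kappa(\omega)\}$.
\end{IEEEproof}

\begin{remark}\label{rem:order}
Put $b=Qp_0(\omega)-1$. For small $b$ the old correction is of second order in $b$ and the new one is of first order. More precisely,
\begin{align*}
\Gamma_F(\omega)&\le\frac{b^2}{(Q-1)\ln Q},\\
\Gamma(\omega,\sigma)&\ge\min\left\{\frac{\lambda(\omega)^2}{2n_0^2\ln q},\ \sigma\log_Q\Bigl(1+\frac b4\Bigr)\right\}.
\end{align*}
The first line bounds a divergence by the $\chi^2$ distance. For the second, use Pinsker's inequality when $u-\omega\ge\theta\lambda(\omega)/n_0$. For smaller $u$ use (\ref{mw}) and $(1-1/n_0)^{n_0}\ge1/4$.
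\end{remark}

We turn to bounds that need not come from a sphere. For $g:\F_q^N\to\mathbb R$ put $\hat g(v)=q^{-N}\sum_zg(z)\chi(-v\cdot z)$. Call $g$ \emph{admissible} if $\hat g\ge0$, $\hat g(0)>0$, and for some integer $d'\le d$
\[
g(z)\ge0\ \text{ if }|z|<d',\qquad g(z)\le0\ \text{ if }|z|\ge d'.
\]
These are Delsarte's conditions with the extra requirement of at most one change of sign. A number $R_{LP}$ is an \emph{admissible bound} at $\delta$ if for all large $N$ there is an admissible $g$ with $g(0)/\hat g(0)\le q^{NR_{LP}+o(N)}$.

\begin{theorem}\label{th:lp}
For the codes of Theorem~\ref{th:sphere} and every admissible bound $R_{LP}$ at $\delta\in(0,\theta)$,
\[
R\le R_{LP}-\Gamma(\delta,1-R).
\]
\end{theorem}
\begin{IEEEproof}
After averaging over monomial transformations, $g$ and $\hat g$ depend only on the weight. Write $\hat g(v)=g_{|v|}$. Apply Lemma~\ref{lem:dual} to all the checks, with $x=d$ and $\omega=\delta$. It gives a weight $y$. Let $y'$ be the odd one of $y-1$ and $y$. Passing to a subsequence, assume $y'/N\to\zeta\in(0,\delta^\perp)$. Then $\delta<\zeta^\perp$.

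Apply Lemma~\ref{lem:kr} with $y'$ as the first argument. The sequence $k(y',i)$ decreases for $i\le(y'/N)^\perp N$, and this range contains $d$. Since $y'$ is odd, for larger $i$ we have $k(y',i)\le q^{-N\kappa(\zeta)+o(N)}$. On the other hand $k(y',d)\ge q^{-N\Phi_\zeta(\delta)-o(N)}$, and $\Phi_\zeta(\delta)<\kappa(\zeta)$ by (\ref{kappa}).

Hence, for large $N$, the difference $k(y',i)-k(y',d')$ is nonnegative for $i<d'$ and nonpositive for $i\ge d'$. This is the sign pattern of $g$, so
\begin{multline*}
g_{y'}-k(y',d')g_0\\
=q^{-N}\sum_zg(z)\bigl(k(y',|z|)-k(y',d')\bigr)\ge0.
\end{multline*}
By monotonicity in each argument, $g_{y'}\ge k(d,y)g_0$.

To pass from $y'$ to $y$, put $f(z)=(1-|z|/N)g(z)$. If $e_1,\dots,e_N$ are the unit vectors, then
\[
\hat f(v)=\frac1{qN}\sum_{j=1}^N\sum_{a\in\F_q}\hat g(v+ae_j).
\]
So $\hat f\ge0$, and $\hat f(v)\ge g_{y'}/(qN)$ when $|v|=y$. As $f\le0$ on the nonzero words of $\C$, Poisson summation gives
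\[
g(0)\ge\sum_{z\in\C}f(z)=|\C|\sum_{v\in\C^\perp}\hat f(v)\ge\frac{|\C|\,W_y\,k(d,y)\,g_0}{qN}.
\]
We insert the estimate of Lemma~\ref{lem:dual} and let $\varepsilon\to0$.
\end{IEEEproof}

\begin{remark}\label{rem:adm}
The following known bounds are admissible.

1) The first LP bound $h_q(\delta^\perp)$. Its polynomial is a square times a decreasing linear factor \cite{MRRW,L}.

2) The second binary LP bound. Its kernel $F$ on a sphere has the same form \cite{MRRW}. Rodemich's lifting $g(z)=\sum_{a-b=z}F(a,b)$ preserves the signs and the positive definiteness, and introduces the Bassalygo--Elias factor.

3) The binary whole-cube bound of \cite{OAI}. It equals $h_2(\alpha)-h_2(\beta)$ for any $0<\beta<\alpha<1/2$ with
\[
\Lambda:=\frac{2(\alpha-\beta)(1-\alpha-\beta)}{\sqrt{\alpha(1-\alpha)}}>1-2\delta .
\]
We recast that construction to exhibit the signs. Let $\nu=\lfloor\beta N\rfloor$. Let $P$ be the space of real homogeneous multilinear polynomials $p$ of degree $\nu$ in $N$ variables with $\sum_j\partial_jp=0$. It is an irreducible $S_N$-module of dimension $\binom N\nu-\binom N{\nu-1}$, and we give it an invariant inner product.

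If $a\in\{0,1\}^N$ has weight $i$, the sums of $p$ over the lower and upper neighbours of $a$ are $(i-\nu)p(a)$ and $(N-i-\nu)p(a)$. On the indices $\alpha N-\sqrt N\le i\le\alpha N$ take the matrix with entries $(i-\nu)^2/i$ at $(i,i-1)$ and $(N-i-\nu)^2/(N-i)$ at $(i,i+1)$. Its Perron eigenvalue is $(\Lambda+o(1))N$. Extend its Perron vector $(c_i)$ by zero.

Let $T_a$ be the operator of the quadratic form $c_{|a|}p(a)^2$ on $P$. By the Cauchy--Schwarz inequality,
\[
\sum_{a'\sim a}T_{a'}\succeq(\Lambda+o(1))NT_a .
\]
With the Frobenius norm, put
\[
g(z)=2(d-|z|)\Bigl\|\sum_a(-1)^{a\cdot z}T_a\Bigr\|^2 .
\]
For large $N$ we obtain $\hat g(v)\ge\sum_a\tr(T_aT_{a+v})\ge0$, so $g$ is admissible. The operator $\sum_aT_a$ is scalar by Schur's lemma, and each $T_a$ has rank at most one. Therefore
\[
\frac{g(0)}{\hat g(0)}\le\frac{2d\,(\sum_a\tr T_a)^2}{\dim P\,\sum_a(\tr T_a)^2}\le\frac{2d\,2^{Nh_2(\alpha)}}{\dim P}.
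\]

We have not examined the admissibility of the other bounds in \cite{OAI,AG,HC}. Any improved constant weight bound can be used in Theorem~\ref{th:sphere}, whatever its proof.
\end{remark}

The next bound keeps the whole correction of (\ref{old}) and adds to it. Let $s(\omega)$ be the largest entropy $H_q(Y)$ of a random word $Y\in\C_0$ with $\Pr(Y_j\ne0)\le\omega$ for all $j$. Put
\[
\gamma(\omega)=s(\omega)-n_0h_q(\omega)+m_0h_Q(1-p_0(\omega)).
\]

\begin{theorem}\label{th:disj}
Suppose that the codes of Theorem~\ref{th:sphere} have $\tau N+o(N)$ checks with pairwise disjoint neighbourhoods. Then for every $0<\omega<\theta$
\[
R\le R_{BE}(\omega)-\Gamma_F(\omega)-\tau\gamma(\omega).
\]
If $\C_0$ has no identically zero coordinate, then $\gamma(\omega)>0$. If all variable degrees are at most $\ell$, one can take $\tau=(1-R)/\bigl(m_0(1+n_0(\ell-1))\bigr)$.
\end{theorem}
\begin{IEEEproof}
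The last statement follows by choosing checks greedily. By Lagrange duality, the optimal $Y$ has law $Z^{-1}\prod_{j\in\supp y}t_j$ on $\C_0$ for some $0<t_j\le1$, and
\begin{equation}\label{dual}
s(\omega)=\log_qZ-\omega\sum_j\log_qt_j .
\end{equation}
Let $X\in\F_q^N$ consist of independent copies of $Y$ on the disjoint checks and independent $\omega$-noise elsewhere. Let $\mathbf S$ be its syndrome. Then
\begin{equation}\label{hx}
H_q(X)=N\bigl(h_q(\omega)+\tau(s(\omega)-n_0h_q(\omega))\bigr)+o(N).
\end{equation}

We first bound $H_q(X|\mathbf S)$. Each $X_j$ is uniform on $\F_q^*$ given that it is nonzero, and $\Pr(X_j\ne0)\le\omega<\theta$. So there is a vector $X'$ of independent symbols, independent of $X$, with $\Pr(X_j+X'_j\ne0)=\omega$ for all $j$. With probability $1-o(1)$ the weight of $X+X'$ is $\omega N+o(N)$. Given $\mathbf S$ and $X'$, this vector lies in a known coset of $\C$. Thus
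\begin{equation}\label{hxs}
H_q(X|\mathbf S)=H_q(X+X'|\mathbf S,X')\le NR_{CW}+o(N).
\end{equation}

Next we bound $H_q(\mathbf S)$ by a random-cluster argument. Let $\Lc$ be the code defined by the disjoint checks. On $\Lc$ the law of $X$ is proportional to $\prod_j(t_j+(1-t_j)\mathbf 1[x_j=0])$, where for the coordinates outside these checks
\[
t_j=t:=\frac{\omega}{(q-1)(1-\omega)}<1 .
\]
Expanding the product, we see that $X$ is uniform on $\Lc_A=\{x\in\Lc:x|_A=0\}$ for a random set $A$ with
\[
\Pr(A)\propto|\Lc_A|\prod_{j\in A}(1-t_j)\prod_{j\notin A}t_j .
\]
The function $\dim\Lc_A$ is supermodular, because $\Lc_A\cap\Lc_B=\Lc_{A\cup B}$ and $\Lc_A+\Lc_B\subseteq\Lc_{A\cap B}$. By the FKG inequality \cite{FKG}, increasing events are then positively correlated.

The event $I_j$ that coordinate $j$ vanishes on $\Lc_A$ is increasing. Also $\Pr(X_j\neq0)=\theta(1-\Pr(I_j))$, so $\Pr(I_j)\ge\lambda(\omega)$. For every $v$ we get
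\[
\E\chi(v\cdot X)=\Pr(v\perp\Lc_A)\ge\Pr\Bigl(\bigcap_{j\in\supp v}I_j\Bigr)\ge\lambda(\omega)^{|v|}.
\]
By (\ref{mw}), each check is satisfied with probability at least $p_0(\omega)>1/Q$. Its syndrome thus has entropy at most $m_0h_Q(1-p_0(\omega))$. The disjoint checks are always satisfied, so
\[
H_q(\mathbf S)\le(M-\tau N)m_0h_Q(1-p_0(\omega))+o(N).
\]
Together with (\ref{hx}) and (\ref{hxs}) this gives the bound.

It remains to show that $\gamma(\omega)>0$. Let $U$ be $\omega$-noise of length $n_0$, and let $S$ be its syndrome in $\C_0$. Let $Z_S$ be the sum of $\prod_{j\in\supp y}t_j$ over the coset with syndrome $S$. The summand has a nonnegative Fourier transform, so $Z_S\le Z$. The Gibbs inequality in each coset and (\ref{dual}) give
\[
H_q(U|S)\le\E\log_qZ_S-\omega\sum_j\log_qt_j\le s(\omega).
\]
Since $H_q(U|S)\ge n_0h_q(\omega)-m_0h_Q(1-p_0(\omega))$, we have $\gamma(\omega)\ge0$.

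Suppose that $\gamma(\omega)=0$. Equality in the Gibbs inequality means that $\sum_{j\in\supp y}\log(t_j/t)$ is unchanged when any $c\in\C_0$ is added to any $y$. The change is a sum of functions of single coordinates, so each of these functions is constant. For $j\in\supp c$ the $j$-th one takes the values $\pm\log(t_j/t)$. Hence $t_j=t<1$ for all $j$. The Fourier transform above is then strictly positive, and $Z_S<Z$ for $S\ne0$. This contradicts $\gamma(\omega)=0$.
\end{IEEEproof}

\section{Irregular LDPC codes}
Now each check is a single row of the parity-check matrix, and the row weights are bounded but may differ. Let $\rho_i$ be the limiting fraction of rows of weight $i$. The multiples of such a row have weight enumerator $1+(q-1)s^i$. Accordingly we put
\[
\Delta_i(u)=\log_q\bigl(1+(q-1)\lambda(u)^i\bigr),\qquad\Delta_\rho=\sum_i\rho_i\Delta_i .
\]
Let $\Gamma_i$ and $\Gamma_\rho$ be given by (\ref{gamma}) with these functions in place of $\Delta$.

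\begin{theorem}\label{th:irr}
For irregular LDPC codes with linearly independent rows, Theorems~\ref{th:sphere} and~\ref{th:lp} hold with $\Gamma=\Gamma_\rho$. If $\sum_ii\rho_i\le w$, then $\Gamma_\rho\ge\Gamma_w$. In particular, both theorems hold with $\Gamma=\Gamma_w$ for all linear codes whose dual is spanned by words of weight at most $w$, with no rank assumption.
\end{theorem}
\begin{IEEEproof}
In Lemma~\ref{lem:dual} use $\sigma\rho_iN+o(N)$ rows of each weight $i$. Let $Y_i$ be a random multiple of such a row, with probabilities proportional to $\lambda(u)^{|Y_i|}$. Put $\mu(u)=\sigma\sum_i\rho_i\E|Y_i|$ and $J=\sigma\sum_i\rho_iH_q(Y_i)$. Then
\[
J=\sigma\Delta_\rho(u)-\mu(u)\log_q\lambda(u).
\]
We place the random multiples on a fraction $1-\varepsilon/2$ of the rows of each weight. The rest of that proof and the proofs of the two theorems are unchanged.

The function $\Delta_i(u)$ is convex and nonincreasing in $i$, so $\Delta_\rho\ge\Delta_w$. For the last statement, choose a basis among the spanning words and pass to a subsequence on which the fractions $\rho_i$ converge.
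\end{IEEEproof}

We can now compare the corrections for large row weight.

\begin{proposition}\label{prop:asym}
Let all rows have weight $w$. For fixed $q$ and $\omega\in(0,\theta)$, as $w\to\infty$,
\begin{align*}
\Gamma_w(\omega,\sigma)&=(1+o(1))\,\sigma\,\frac{q-1}{\ln q}\,\lambda(\omega)^{w},\\
\Gamma_F(\omega)&=(1+o(1))\,\frac{1-R}2\cdot\frac{q-1}{\ln q}\,\lambda(\omega)^{2w},
\end{align*}
uniformly in $\sigma$ and $R$. Moreover, there is $w_0(q,\delta)$ such that for $w\ge w_0$ the correction of Theorem~\ref{th:sphere} exceeds $\Gamma_F(\omega)$ for all $\omega\in[\delta/2,\theta)$ simultaneously.
\end{proposition}
\begin{IEEEproof}
Write $\lambda=\lambda(\omega)$. Taking $u=\omega$ gives $\Gamma_w\le\sigma\Delta_w(\omega)$. If $u\ge\omega+w^{-2}$, then $D_q(\omega\|u)\ge2w^{-4}/\ln q$, which is eventually larger. For smaller $u$ we have $\lambda(u)^w=(1-O(1/w))\lambda^w$. This proves the first formula. The second is the Taylor expansion of $1-h_q(\theta(1-\lambda^w))$.

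For the last claim, (\ref{kappa}) and convexity give $\kappa(\omega)\ge\omega^\perp\log_q(1/\lambda)$. Also $\omega^\perp\ge\eta((\omega+\theta)/2)\ge\theta^2\lambda^2$. Since $\lambda\le\lambda(\delta/2)<1$ and $1-R\ge\delta$, Remark~\ref{rem:order} shows that for large $w$ the new correction is at least $c(q,\delta)\lambda^{w+2}$ with $c(q,\delta)>0$. The old one is at most $(q-1)\lambda^{2w}/\ln q$.
\end{IEEEproof}

\begin{remark}
The correction of Theorem~\ref{th:lp} is asymptotically $(1-R)\Delta_w(\delta)$. The same term occurs on the side of existence. In Gallager's ensemble \cite{G} of design rate $R$ with random nonzero edge labels, the usual upper estimate for the mean number of words of weight $\delta N$ has exponent $h_q(\delta)-1+R+(1-R)\Delta_w(\delta)$.

For $q=2$ this term has order $(1-2\delta)^w$. The method of \cite{IS,SY} bounds the number of cosets of $\C^\perp$ that meet a ball of radius $\delta^\perp N$. An estimate of this number in terms of $w$ and the radius alone must hold for $N/w$ disjoint checks. There the words with fewer than $w/2$ ones in each check lie in distinct cosets, and $\delta^\perp$-noise violates this condition in a given check with probability at most $(1-2\delta)^w$. Such an estimate can therefore save only $O((1-2\delta)^w/w)$.
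\end{remark}

Like (\ref{old}), Theorem~\ref{th:sphere} uses the distance only through the number of words of weight $\omega N$ in a coset. We finally show that the estimate (\ref{coset}) of this number is sharp to first order in the correction when $1-R<\min\{\kappa(\omega),-\log_q(1-\omega)\}$. We do not claim sharpness outside this range, nor for the minimum distance itself.

\begin{proposition}
Fix $\omega\in(0,\theta)$, $0<\sigma<-\log_q(1-\omega)$ and $\varepsilon>0$. For every large $w$ there are codes of all lengths $N$, with rate at least $1-\sigma$ and row weights at most $w$, in which every coset has at most
\[
q^{N(h_q(\omega)-\sigma+(1+\varepsilon)\sigma\Delta_w(\omega))+o(N)}
\]
words of weight $\omega N+o(N)$.
\end{proposition}
\begin{IEEEproof}
Choose $\lfloor\sigma N\rfloor$ rows independently, each a sum of $w$ independent uniform vectors of weight one. A word of weight $uN$ is orthogonal to a row with probability $(1+(q-1)\lambda(u)^w)/q$. Let $U$ be $\omega$-noise. By averaging, some choice of the rows gives $\Pr(U\in\C)\le q^{N(\Psi-\sigma)+o(N)}$, where
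\[
\Psi=\max_{0\le u\le1}\bigl[\sigma\log_q\bigl(1+(q-1)|\lambda(u)|^w\bigr)-D_q(u\|\omega)\bigr].
\]
By the condition on $\sigma$, the bracket is negative in a fixed neighbourhood of $u=0$, and also of $u=1$ if $q=2$. Elsewhere its first term is exponentially small in $w$. So the maximum is attained at $|u-\omega|\le w^{-2}$, and $\Psi\le(1+\varepsilon)\sigma\Delta_w(\omega)$ for large $w$.

The law of $U$ has a nonnegative Fourier transform, so no coset is more probable than $\C$. Each word of weight $\omega N+o(N)$ has probability $q^{-Nh_q(\omega)+o(N)}$, and the claim follows.
\end{IEEEproof}

\section{Numerical results}
Table~\ref{tab} compares the correction $\Gamma_F$ of \cite{F} with the correction $\Gamma$ of Theorem~\ref{th:sphere} for rows of weight $w$. Both are subtracted from the same $R_{BE}(\omega)$, so the comparison does not depend on the choice of $R_{CW}$. In both cases $h_q(\omega)\approx1-R$. The values of $\kappa(\omega)$ are $0.098$ and $0.077$.

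\begin{table}[t]
\caption{Corrections to the rate, rounded to two digits}
\label{tab}
\centering
\begin{tabular}{|c|c||c|c|}
\hline
$q;\ R;\ \omega$ & $w$ & $\Gamma_F$ & $\Gamma$\\
\hline\hline
 & 10 & $2.5\cdot10^{-3}$ & $9.3\cdot10^{-3}$\\
$2;\ 0.5;\ 0.11$ & 20 & $1.7\cdot10^{-5}$ & $9.0\cdot10^{-4}$\\
 & 40 & $8.4\cdot10^{-10}$ & $6.8\cdot10^{-6}$\\
\hline
 & 10 & $1.7\cdot10^{-2}$ & $2.5\cdot10^{-2}$\\
$8;\ 0.7;\ 0.126$ & 20 & $9.3\cdot10^{-4}$ & $6.5\cdot10^{-3}$\\
 & 40 & $2.0\cdot10^{-6}$ & $4.5\cdot10^{-4}$\\
\hline
\end{tabular}
\end{table}

To illustrate Theorem~\ref{th:lp}, take $q=2$, $\delta=0.3$ and $w=6$. The first LP bound is $0.2502$, so $1-R>0.74$. Since $\Gamma_6(0.3,0.74)>0.0034$, every admissible bound at this distance drops by more than $0.0034$.

To illustrate Theorem~\ref{th:disj}, take $(3,30)$-regular codes over $\F_8$ with $R=0.9$. Suppose that, as in Gallager's construction, the graph has $N/30$ disjoint checks. If $\delta>0.04$, then $R_{CW}=0$ at $\omega=0.02$, and the theorem requires $s(\omega)/30\le h_8(1-p_0(\omega))/15$. The two sides are $0.0510$ and $0.0493$. Hence $\delta\le0.04$, while \cite{F} reports $0.0512$.

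The shortening bounds of \cite{BHL,FZ} are of a different kind. For small degrees or large $q$, shortening can give better values than both \cite{F} and the bounds of this paper.

\section{Conclusion}
We have strengthened the bound of \cite{F} for LDPC codes over $\F_q$ with a full-rank parity-check matrix. For fixed $0<\omega<\theta$ and large check degree, the correction to the Bassalygo--Elias bound grows from order $\lambda(\omega)^{2w}$ to order $\lambda(\omega)^w$. Every admissible Delsarte bound receives a positive correction at every $\delta\in(0,\theta)$. With bounded variable degrees and no zero coordinate in the constituent code, the inequality of \cite{F} is strictly improved at every $0<\omega<\theta$. We do not know whether Theorem~\ref{th:lp} remains true for Delsarte functions with several changes of sign.

\end{document}
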